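\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hg}{\hat\gamma}

\title{On the price of an unknown threshold in tail analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power law is usually fitted by selecting a threshold and then estimating the tail index from the observations above it. We determine how much accuracy every method must lose because the threshold is unknown. If about $k$ out of $n$ iid observations come from an exact Pareto tail, and nothing is known about $k$ or about the other observations, then the minimax relative error behaves like $(\sqrt{2\log\log n}+Z)/\sqrt k$ with $Z$ standard normal. We give a threshold selection rule that attains this law. The rule also locates the threshold consistently, and it reaches the Cram\'er--Rao bound for a known threshold unless the distribution leaves the power law extremely slowly. Some exception of this kind is unavoidable: no estimator reaches the bound at every distribution with a Pareto tail, and after any consistent threshold selection the Hill estimator fails to be $\sqrt n$-consistent at one of them. For approximate Pareto tails we find the exact minimax law under an arbitrary unknown monotone bound on the von Mises function, and attain it with a single estimator.
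\end{abstract}

\noindent\textbf{Key words.} Power laws, threshold selection, Hill estimator, adaptive estimation, minimax bounds, efficiency

\smallskip
\noindent\textbf{AMS subject classifications.} 62G32, 62C20, 62G20, 62G30, 60G70

\section{Introduction}

Power laws are used to describe large incomes, insurance claims, city sizes and node degrees in networks. In nearly all applications the power law is believed to hold only above some threshold, and this threshold has to be found from the data. A high threshold wastes observations, while a low one contaminates the sample and biases the estimated index. Many rules for resolving this conflict are in use; see \cite{BD26} for a recent review.

The best known of them in network science is the minimum distance selection procedure (MDSP) of Clauset, Shalizi and Newman \cite{CSN09}. It was first analyzed mathematically by Drees, Jan\ss en, Resnick and Wang \cite{DJRW20}, whose approximations and simulations reveal three defects. The selected sample fraction does not settle at the true one. The index estimator is not asymptotically normal, so that the usual confidence intervals are too short. Finally, its root mean squared error exceeds that of the best fixed threshold, by 37\% for Pareto data. Later work established the consistency of the index estimator \cite{BCHZ20} and its limit law in two network models \cite{Wang26}.

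These results describe one procedure. They do not tell us which of the defects could be removed by a better one, as is hoped in \cite{DJRW20}, and what loss is inherent in not knowing the threshold. We answer both questions for iid data.

\subsection{The model and earlier results}

Let $X_1,\ldots,X_n$ be iid positive random variables with cdf $F$ and order statistics $X_{1:n}\le\cdots\le X_{n:n}$. The model behind the MDSP is the class $\cP$ of all $F$ whose quantile function has the form
\begin{equation}\label{eq:model}
 F^\leftarrow(1-t)=(t/c)^{-1/\alpha}(1+H(t)),\qquad H(t)=0\ \text{ for } 0<t<t_0,
\end{equation}
for some $\alpha,c>0$ and $t_0\in(0,1]$. We always take $t_0=t_0(F)$ to be the largest possible value, and we assume nothing about $H$ beyond $t_0$. Put $\gamma=1/\alpha$. The Hill estimator \cite{Hill75} based on $k$ exceedances is
\begin{equation}\label{eq:Hill}
 \hat\alpha_{n,k}:=\frac1{\hg_k},\qquad \hg_k:=\frac1k\sum_{i=1}^kY_i,\qquad Y_i:=i\log\frac{X_{n-i+1:n}}{X_{n-i:n}},\qquad 1\le k<n .
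\end{equation}
The MDSP selects the $k$ that minimizes the Kolmogorov--Smirnov distance $D_k$ between these exceedances and the fitted Pareto law. We measure the error of an estimator $\tilde\alpha_n$ by $\log(\tilde\alpha_n/\alpha)$. If the threshold is known, the Hill estimator is the maximum likelihood estimator, and its error is asymptotically normal with the Cram\'er--Rao variance $1/(nt_0)$.

Existing optimality theory concerns tails that approach a power law at a polynomial rate. When that rate is known, Hall and Welsh \cite{HW84} found the best order of the error and Drees \cite{Drees01} obtained asymptotic minimax risk bounds. When it is unknown, Carpentier and Kim \cite{CK15} and Boucheron and Thomas \cite{BT15} showed that $n$ has to be replaced with $n/\log\log n$. These two papers are the closest to ours. Their upper and lower bounds agree up to constant factors. Lederer, Sabourin and Taheri \cite{LST25} give explicit upper bounds under weaker conditions.

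We use several known ideas. Selecting $k$ by comparing estimates with each other is Lepski's method \cite{Lepski90}, which was brought to tail analysis by Drees and Kaufmann \cite{DK98}; Grama and Spokoiny \cite{GS08} use change point tests for the same purpose. Weighted Hill estimators go back to \cite{CDM85}, and the weights that we approximate are those of Sacks and Ylvisaker \cite{SY78}; see also \cite{Donoho94}. Our way of combining them is a relative of the intersection of confidence intervals in \cite{GN97}. Sharp constants for pointwise adaptation in Gaussian white noise were found by Lepski and Spokoiny \cite{LS97}, and normal limits at the boundary of detectability are familiar from sparse signal detection \cite{IS03}. Section \ref{sec:limits} rests on the principle that superefficiency at one distribution must be paid for at a nearby one; cf.\ \cite{BL96}.

\subsection{Summary}

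We will show:
\begin{itemize}
 \item In the model $\cP$, not knowing the threshold adds exactly $\sqrt{2\log\log n}$ standard deviations to the worst-case error. The limiting minimax probability of staying within $z$ further standard deviations is $\Phi(z)$, where $\Phi$ is the standard normal cdf. An explicit selection rule attains it (Theorem \ref{th:exact}).
 \item The same rule estimates $t_0$ consistently for every $F\in\cP$. Its Hill estimator is asymptotically normal and efficient if $H$ has a jump, a kink or a contact of any finite order at $t_0$ (Theorem \ref{th:fixed}).
 \item No estimator is efficient on all of $\cP$. No selection rule gives both a consistent threshold and a $\sqrt n$-consistent Hill estimator on all of $\cP$ (Theorem \ref{th:impossible}).
 \item If the deviation of the local tail index from its limit is bounded by an unknown monotone function $A$, then the error that can be guaranteed with probability $\Phi(z)$ is the solution $\lambda$ of
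 $$ n\int_0^1(\lambda-A(t))_+^2\,dt=\big(\sqrt{2\log\log n}+z\big)^2 . $$
 One estimator achieves this for all $A$ simultaneously (Theorem \ref{th:general}).
\end{itemize}
Section \ref{sec:Pareto} treats exact Pareto tails, Section \ref{sec:limits} contains the impossibility result, and Section \ref{sec:approx} treats approximate Pareto tails. The proofs are collected in the appendix.

\section{Exact Pareto tails}\label{sec:Pareto}

No estimator can work unless some observations come from the tail. We fix numbers $\ell_n$ with $\log n\le\ell_n=o(n)$ and put
$$ \cP_n:=\{F\in\cP:\ nt_0(F)\ge\ell_n\},\qquad \phi_n:=\big(2\log\log(n/\ell_n)\big)^{1/2}. $$
The reader may take $\ell_n=\log n$, in which case $\phi_n=(2\log\log n)^{1/2}+o(1)$. Let $\kappa_n:=\phi_n+3\phi_n^{-1}\log\phi_n$ and $j_0:=\lceil\ell_n/2\rceil$. Call $k\in\{j_0,\ldots,n-1\}$ \emph{admissible} if
\begin{equation}\label{eq:rule}
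 \Big|\log\frac{\hg_k}{\hg_j}\Big|\le\frac{\kappa_n}{\sqrt j}\,\min\Big(1,\frac kj-1\Big)^{1/4}\qquad\text{for all } j_0\le j<k .
\end{equation}
(The condition fails if $\hg_j=0$.) Since $j_0$ is always admissible, we may define $\hat k_n$ as the largest admissible index.

Without the last factor, \eqref{eq:rule} is a comparison of the kind used in \cite{DK98,BT15}. That comparison allows the Hill plot to drift by $\kappa_n$ standard deviations after the power law has ended. The last factor permits such a drift only if it is spread over a long range of $k$, which is the case in which no method can detect it.

\begin{theorem}\label{th:exact}
For every $z\in\R$,
\begin{equation}\label{eq:minimax}
 \lim_{n\to\infty}\ \sup_{\tilde\alpha_n}\ \inf_{F\in\cP_n}P_F\Big\{\sqrt{nt_0}\,\Big|\log\frac{\tilde\alpha_n}\alpha\Big|\le\phi_n+z\Big\}=\Phi(z),
\end{equation}
where the supremum extends over all estimators. The limit is attained, for all $z$, by $\hat\alpha_{n,\hat k_n}$. It does not change if $\cP_n$ is reduced to its members that consist of at most two Pareto pieces.
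\end{theorem}

With a known threshold, the standardized error in \eqref{eq:minimax} is asymptotically $|Z|$, where $Z$ is standard normal. With an unknown threshold it becomes $\phi_n+Z$. The hardest distributions are of the two-piece type simulated in \cite[Section 3]{DJRW20}, with two indices that are close to each other. Allowing an arbitrary distribution below the threshold costs nothing more.

\begin{remark}
The MDSP is far from this bound. Let $F$ have a continuous quantile function, with Pareto index $\alpha=1/2$ on the top fraction $t_0=n^{-2/3}$ and index $1$ below. A sample from $F$ arises from a Pareto sample with index $1$ by at most doubling the first $O_P(n^{1/3})$ of the $Y_i$. This changes the empirical cdf and $\hg_{n-1}$ by $O_P(n^{-2/3})$, so $D_{n-1}=O_P(n^{-1/2})$. Because $D_k\ge1/(2k)$, the MDSP selects some $k>n^{2/5}$ with probability tending to 1. Its estimate then tends to $1$ instead of $1/2$.
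\end{remark}

The distributions that force the loss in \eqref{eq:minimax} depend on $n$. We now keep $F$ fixed, as in \cite{DJRW20}. For $t_0<1$, the speed at which $F$ leaves the power law is measured by
$$ \omega(\delta):=\sup_{t\le t_0+\delta}|\log(1+H(t))|,\qquad 0<\delta<1-t_0 . $$
By the maximality of $t_0$, this function is strictly positive.

\begin{theorem}\label{th:fixed}
Let $F\in\cP$.
\begin{enumerate}
 \item[(i)] $\hat k_n/n\to t_0$ in probability.
 \item[(ii)] Suppose that $t_0=1$, or that $\omega(\delta)\ge\exp(-\delta^{-p})$ for some $p>0$ and all small $\delta$. Then
 $$ \hat k_n^{1/2}\log(\hat\alpha_{n,\hat k_n}/\alpha)\longrightarrow N(0,1)\quad\text{weakly}. $$
 \item[(iii)] For each $\eps\in(0,1)$, the convergence in (ii) holds without any condition on $\omega$ if $\hat k_n$ is replaced with $\lfloor(1-\eps)\hat k_n\rfloor$.
\end{enumerate}
\end{theorem}

The condition in (ii) covers the kink assumed in \cite[Theorem 3.1]{DJRW20}, jumps, contacts of every finite order, and even $H(t_0+\delta)=\e^{-1/\delta}$. In all these cases the selected fraction converges to the true one, the limit law has the Cram\'er--Rao variance, and the confidence interval that treats $\hat k_n$ as deterministic has asymptotically the nominal level.

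\section{Limits of efficient estimation}\label{sec:limits}

By Theorem \ref{th:fixed}(iii), one can come within any fixed factor of the Cram\'er--Rao bound on the whole of $\cP$. One might expect that letting $\eps$ tend to 0 slowly, or choosing it from the data, would close the gap. The next result shows that this is false. We call $F$ \emph{piecewise Pareto} if $\log F^\leftarrow(1-t)$ is a continuous, strictly decreasing and piecewise linear function of $\log t$ with finitely many pieces.

\begin{theorem}\label{th:impossible}
Let $\tilde\alpha_n$ be a sequence of estimators with one of the following properties.
\begin{enumerate}
 \item[(a)] For every piecewise Pareto $F$, $\sqrt{nt_0}\log(\tilde\alpha_n/\alpha)\to N(0,1)$ weakly.
 \item[(b)] $\tilde\alpha_n=\hat\alpha_{n,\tilde k_n}$ for a selection rule with $\tilde k_n/n\to t_0$ in probability for every piecewise Pareto $F$.
\end{enumerate}
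Then there is an $F\in\cP$, not depending on $n$, under which $\sqrt n\log(\tilde\alpha_n/\alpha)\to\infty$ in probability along a subsequence.
\end{theorem}

By (a), no estimator attains the known-threshold limit law at every $F\in\cP$. By (b), the natural program of estimating the threshold consistently and then applying maximum likelihood above it cannot deliver the rate $n^{-1/2}$ throughout the model, whatever the first step may be. The tendency of the MDSP to use too few observations is thus not a defect in every respect. A rule whose Hill estimator is $\sqrt n$-consistent on all of $\cP$ has to be inconsistent for $t_0$.

\section{Approximate Pareto tails}\label{sec:approx}

We now allow the power law to hold only approximately. An \emph{envelope} is a nondecreasing function $A:(0,1)\to[0,\infty]$ with $A(0+)=0$. Write $U(t):=\log F^\leftarrow(1-t)$, and let $\cF(A)$ be the class of all $F$ such that, for some $\gamma=1/\alpha>0$,
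\begin{equation}\label{eq:envelope}
 \e^{-A(t)}\le\frac{U(s)-U(t)}{\gamma\log(t/s)}\le\e^{A(t)}\qquad\text{for all } 0<s<t<1 .
\end{equation}
Thus $A$ bounds the relative deviation of the slope of the theoretical Zipf plot from its limit. This is a von Mises condition. The envelopes $A(t)=Ct^\rho$ give the classes of \cite{BT15}, except that we measure the deviation on the logarithmic scale. The envelope that equals $0$ on $(0,t)$ and $\infty$ on $[t,1)$ gives $\{F\in\cP:t_0(F)\ge t\}$.

Throughout this section $\phi_n:=(2\log\log n)^{1/2}$. For $z>-\phi_n$, let $\lambda_n(A,z)$ be the unique positive solution $\lambda$ of
\begin{equation}\label{eq:water}
 n\int_0^1(\lambda-A(t))_+^2\,dt=(\phi_n+z)^2 .
\end{equation}
We call the integer $\lfloor\log_2(1/\lambda_n(A,z))\rfloor$ the \emph{scale} of $A$. The number of possible nonnegative scales is asymptotic to $\frac12\log_2n$.

A sharp cutoff is now replaced with decreasing weights. Let $\cW_n$ be the set of all vectors $w=(w_1,\ldots,w_k)$ with $k<n$ and $\sum_iw_i=1$ that have the following two properties.
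\begin{itemize}
 \item The vector is nonincreasing and consists of at most $B_n:=\lceil\phi_n^7\rceil$ constant blocks of a common length $b$, where $b$ is a power of 2 and $b\ge\e^{\phi_n}$.
 \item Up to a common factor, its entries lie in $\{(1+\phi_n^{-3/4})^{-j}:j=0,1,\ldots\}\cap[\phi_n^{-3},1]$.
\end{itemize}
This set has $(\log n)^{1+o(1)}$ elements. With $\|\cdot\|$ denoting the Euclidean norm, put
$$ \hg_w:=\sum_iw_iY_i,\qquad I_w:=\big\{x\in\R:\ |x-\log\hg_w|\le(\phi_n+\phi_n^{-1/5})\|w\|\big\}. $$
List the elements of $\cW_n$ in a fixed order of nonincreasing length. Start with $x=0$ and go through the list, each time replacing $x$ with the nearest point of $I_w$ and skipping any $w$ with $\hg_w=0$. Our estimator is $\check\alpha_n:=\e^{-x}$ for the final value of $x$. It depends on neither $A$ nor $z$.

\begin{theorem}\label{th:general}
Fix $z\in\R$, and let $\cA_n$ be the set of all envelopes with $\lambda_n(A,z)\le\e^{-\phi_n}$.
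\begin{enumerate}
 \item[(i)] The estimator $\check\alpha_n$ satisfies
 $$ \liminf_{n\to\infty}\ \inf_{A\in\cA_n}\ \inf_{F\in\cF(A)}P_F\Big\{\Big|\log\frac{\check\alpha_n}\alpha\Big|\le(1+\phi_n^{-2})\lambda_n(A,z)\Big\}\ge\Phi(z). $$
 \item[(ii)] For every sequence of estimators $\tilde\alpha_n$ and every $\eta>0$, the envelopes $A\in\cA_n$ for which
 $$ \inf_{F\in\cF(A)}P_F\Big\{\Big|\log\frac{\tilde\alpha_n}\alpha\Big|\le(1-\phi_n^{-2})\lambda_n(A,z)\Big\}\ge\Phi(z)+\eta $$
 occupy only $o(\log n)$ different scales.
\end{enumerate}
\end{theorem}

Some exceptional scales must be allowed in (ii), since an estimator can be tailored to one particular envelope. The restriction to $\cA_n$ is mild: every fixed envelope with $A(t)=O(|\log t|^{-p})$ as $t\downarrow0$, for some $p>0$, belongs to $\cA_n$ eventually. No continuity or regular variation of $A$ is required. For polynomial envelopes, \eqref{eq:water} can be solved explicitly.

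\begin{corollary}\label{cor:poly}
Fix $C>0$ and $0<\rho_1<\rho_2<\infty$, and let
$$ r_n(\rho,z):=C^{1/(2\rho+1)}\bigg(\frac{(\rho+1)(2\rho+1)}{2\rho^2}\cdot\frac{(\sqrt{2\log\log n}+z)^2}n\bigg)^{\rho/(2\rho+1)}. $$
Then, for every $z\in\R$,
$$ \lim_{n\to\infty}\ \sup_{\tilde\alpha_n}\ \inf_{\rho_1\le\rho\le\rho_2}\ \inf_{F\in\cF(Ct^\rho)}P_F\big\{|\log(\tilde\alpha_n/\alpha)|\le r_n(\rho,z)\big\}=\Phi(z), $$
and the limit is attained by $\check\alpha_n$.
\end{corollary}

The order of $r_n(\rho,0)$ is the one found in \cite{CK15,BT15}. The corollary shows that the best attainable probability jumps from 0 to 1 at $r_n(\rho,0)$, that it does so within a window of relative width $(\log\log n)^{-1/2}$, and that its profile in this window is normal.

\section{Conclusions}

At a fixed distribution with a Pareto tail and a break that is not extremely flat, an unknown threshold costs nothing asymptotically. The loss of efficiency found in \cite{DJRW20} is therefore due to the MDSP and can be avoided. If a guarantee is wanted at every fixed distribution with a Pareto tail, the cost can be made arbitrarily small, but not zero. If the guarantee is to be uniform, the cost is $\sqrt{2\log\log n}$ standard deviations, and \eqref{eq:water} translates this cost to approximate Pareto tails.

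Our results concern the distribution of the error, not its moments. Limits that involve $\log\log n$ are approached very slowly, and the exponents in the definition of $\check\alpha_n$ were chosen to keep the proof short; we make no claim about small samples. For the rule \eqref{eq:rule}, the critical value could be calibrated by simulation, because the ratios $\hg_k/\hg_j$ are distribution free within a Pareto tail. Finally, the node degrees of a network are dependent and integer valued, and they are not covered here.

\appendix
\section{Proofs}

We write $\phi$ for $\phi_n$ and take $n$ to be large. Put $\theta:=\log\gamma$ and, for an estimator $\tilde\alpha_n$, $\tilde\theta_n:=-\log\tilde\alpha_n$. We may assume that $\log X_{n-i+1:n}=U(V_i)$, where $V_1<\cdots<V_n$ are uniform order statistics and $V_{n+1}:=1$. By R\'enyi's representation \cite[Section 1.6]{Reiss89}, the variables $E_i:=i\log(V_{i+1}/V_i)$, $1\le i\le n$, are iid standard exponential. Note that $V_{k+1},\ldots,V_n$ depend only on $E_{k+1},\ldots,E_n$. Let $M_k:=k^{-1}\sum_{i\le k}E_i$ and $L(t):=U(t)+\gamma\log t$. Then
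\begin{equation}\label{eq:repr}
 Y_i=\gamma E_i+i\big(L(V_i)-L(V_{i+1})\big),\qquad \hg_k=\gamma M_k+\frac1k\sum_{i=1}^k\big(L(V_i)-L(V_{k+1})\big).
\end{equation}

All lower bounds use the following distributions. For a bounded measurable function $h$ on $(0,1)$, let $F_h$ be given by $U(t)=\int_t^1\e^{h(s)}s^{-1}\,ds$, and let $P_h$ be the law of a sample of size $n$ from $F_h$. In particular, $F_0$ is the standard Pareto distribution.

\begin{lemma}\label{lem:LR}
Let $h=h_n$ and $a:=(n\int_0^1h^2)^{1/2}$. Suppose that $\liminf a>0$ and $a\|h\|_\infty\to0$. Then $\Lambda:=\log(dP_h/dP_0)$ satisfies $(\Lambda-a^2/2)/a\to N(0,1)$ weakly under $P_h$. Consequently, for each $x\in\R$ and uniformly over all events $\cE$,
\begin{equation}\label{eq:change}
 P_h(\cE)\le1-\Phi(x)+\exp(a^2/2+xa)\,P_0(\cE)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $g(v):=h(\e^{-v})$. Under $F_h$ we have $\log X=\int_0^E\e^{g(v)}dv$ with $E$ standard exponential. The density of $\log X$ at this point is $\e^{-E-g(E)}$, while under $F_0$ the variable $\log X$ is standard exponential. So the log-likelihood ratio of one observation is $\xi+\zeta$, where
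$$ \xi:=\int_0^Eg(v)\,dv-g(E),\qquad \zeta:=\int_0^E\big(\e^{g(v)}-1-g(v)\big)\,dv . $$
If $\psi$ is absolutely continuous, $\psi(0)=0$ and $\psi'$ grows at most polynomially, then $\E\psi(E)=\E\psi'(E)$. Applied to $\int_0^vg$, to its square and to $\int_0^v(\e^g-1-g)$, this gives
$$ \E\xi=0,\qquad \E\xi^2=\E g(E)^2=\frac{a^2}n,\qquad \E\zeta=\frac{a^2}{2n}\big(1+O(\|h\|_\infty)\big). $$
Applied to $(\int_0^v|f|)^p$ and combined with H\"older's inequality, it gives $\|\int_0^Ef\|_p\le p\|f(E)\|_p$ for bounded $f$. Hence $\E|\xi|^3\le64\|h\|_\infty a^2/n$ and $\E\zeta^2\le4\|h\|_\infty^2a^2/n$. The sum of $n$ copies of $\xi/a$ is therefore asymptotically standard normal by Lyapunov's theorem, and the sum of $n$ copies of $\zeta$ equals $a^2/2+o_P(a)$. For \eqref{eq:change}, split $\cE$ according to whether $\Lambda$ exceeds $a^2/2+xa$.
\end{proof}

For an envelope $A$ and $\lambda>0$, let $h=(\lambda-A)_+$. Since $\lambda-A(t)\le h(s)\le\lambda$ for $s\le t$, we have $F_h\in\cF(A)$ with $\theta=\lambda$.

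\begin{lemma}\label{lem:scales}
Let $\phi=\phi_n\to\infty$ be arbitrary, fix $z\in\R$ and $\eta>0$, and define $\lambda=\lambda_n(A,z)$ by \eqref{eq:water}. For any sequence of estimators, the envelopes $A$ that satisfy $\lambda\le\e^{-\phi}$ and
\begin{equation}\label{eq:beaten}
 P_{(\lambda-A)_+}\big\{|\tilde\theta_n-\lambda|\le(1-\phi^{-2})\lambda\big\}\ge\Phi(z)+\eta
\end{equation}
occupy only $o(\e^{\phi^2/2})$ different scales.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\Phi(z+\delta)<\Phi(z)+\eta/2$. Apply \eqref{eq:change} with $h=(\lambda-A)_+$, $a=\phi+z$ and $x=-z-\delta$, so that $a^2/2+xa=\phi^2/2-\delta\phi+O(1)$. The remainder in \eqref{eq:change} is uniform in $A$, because Lemma \ref{lem:LR} applies to every sequence of such envelopes. Thus \eqref{eq:beaten} implies
$$ P_0\{\phi^{-2}\lambda\le\tilde\theta_n\le2\lambda\}\ge c_1\exp(-\phi^2/2+\delta\phi) $$
with a constant $c_1>0$ that does not depend on $A$ or $n$. Pick one envelope on each occupied scale. A real number lies in at most $O(\log\phi)$ of the corresponding intervals $[\phi^{-2}\lambda,2\lambda]$, so the probabilities on the left add up to $O(\log\phi)$. The number of occupied scales is therefore $O(\e^{\phi^2/2-\delta\phi}\log\phi)$.
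\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
\emph{Step 1: no estimator does better.} Suppose that, for infinitely many $n$, some estimator makes the probability in \eqref{eq:minimax} at least $\Phi(z)+2\eta$ for all members of $\cP_n$ with at most two pieces. Choose $z'>z$ with $\Phi(z')\le\Phi(z)+\eta$. For $(\ell_n/n)^{1/2}\le t\le1$, let $A$ equal $0$ on $(0,t)$ and $\infty$ on $[t,1)$. Then $\lambda:=\lambda_n(A,z')=(\phi+z')/\sqrt{nt}\le\e^{-\phi}$. The distribution $F_{(\lambda-A)_+}$ has at most two pieces and $t_0=t$, so it belongs to $\cP_n$. Since $(1-\phi^{-2})(\phi+z')\ge\phi+z$, inequality \eqref{eq:beaten} holds with $z'$ in place of $z$. As $t$ varies, the number of scales visited is of the exact order $\log(n/\ell_n)=\e^{\phi^2/2}$. This contradicts Lemma \ref{lem:scales}.

\smallskip
\emph{Step 2: the true index is admissible.} All estimates below are uniform over $\cP_n$. Let $K:=\#\{1\le i<n:V_{i+1}<t_0\}$. Then $K$ differs by at most 1 from a binomial variable, so $K/(nt_0)=1+O_P(\ell_n^{-1/2})$ and $P\{K\ge j_0\}\to1$. By \eqref{eq:repr}, $Y_i=\gamma E_i$ and $\hg_i=\gamma M_i$ for $i\le K$. For $k\ge1$ we have $\{K=k\}=\{V_{k+1}<t_0\le V_{k+2}\}$. Hence, given $K$ and $(V_i)_{i>K}$, the variables $E_1,\ldots,E_K$ are iid standard exponential. We argue conditionally on $K$, with $K\ge j_0$.

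The sequence $M_i/M_K$, $i=K,K-1,\ldots,1$, is a martingale. Since $M_j/M_K$ is independent of $M_K$, it equals $\E(M_j\mid M_j/M_K)$. By Jensen's inequality, its moment generating function is bounded by that of $M_j$. Doob's inequality and Chernoff's method now give, for $u>0$,
$$ P\Big\{\max_{j\le i\le K}\Big|\log\frac{M_i}{M_K}\Big|\ge u\Big\}\le\e^{-j(\e^u-1-u)}+\e^{-j(\e^{-u}-1+u)}\le2\e^{-j(u^2/2-u^3/6)} . $$
Cover $\{j_0,\ldots,K\}$ by $O(\phi^2\e^{\phi^2/2})$ ranges $j\le i\le(1+\phi^{-2})j$ with integer $j\ge j_0$, and take $u=\kappa_n((1+\phi^{-2})j)^{-1/2}$ for each of them. Then $ju^2/2\ge\phi^2/2+3\log\phi-1$ and $ju^3\le\kappa_n^3j_0^{-1/2}\to0$. Summing over the ranges, we get
$$ P\Big\{\max_{j_0\le i\le K}\sqrt i\,|\log(M_i/M_K)|>\kappa_n\Big\}=O(1/\phi). $$
This verifies \eqref{eq:rule} for $k=K$ and all $j\le K/2$. For $K/2<j<K$, put $r=K-j$ and write
$$ K(M_K-M_j)=\sum_{i=K-r+1}^K(E_i-1)-r(M_j-1). $$
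By the H\'ajek--R\'enyi inequality, the probability that the sum exceeds $x(rK)^{1/4}$ in modulus for some $r$ is at most $x^{-2}\sum_{r\le K}(rK)^{-1/2}\le2x^{-2}$. Moreover $\max_{K/2<j\le K}|M_j-1|=O_P(K^{-1/2})$ and $rK^{-1/2}\le(rK)^{1/4}$. Hence $\sqrt j\,|\log(M_K/M_j)|=O_P((K/j-1)^{1/4})$ uniformly in these $j$. As $\kappa_n\to\infty$, the event $G$ that $K\ge j_0$ and $K$ is admissible has probability tending to 1.

\smallskip
\emph{Step 3: the error.} Put $Z:=\sqrt K\log M_K$ and $W:=\sqrt K\log(\hg_{\hat k_n}/\gamma)$. On $G$ we have $\hat k_n\ge K$, so \eqref{eq:rule} yields
\begin{equation}\label{eq:WZ}
 |W-Z|\le\kappa_n\min(1,\hat k_n/K-1)^{1/4}\le\kappa_n .
\end{equation}
Let $\cG$ be generated by $K$, $(V_i)_{i>K}$ and $(E_i/M_K)_{i\le K}$. Then $G\in\cG$. Given $\cG$, the variable $KM_K$ has the gamma distribution with shape $K$, so $Z$ is conditionally asymptotically standard normal.

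Fix the variables that generate $\cG$, within $G$. Then $\hat k_n$ and $W$ are functions $k(y)$ and $W(y)$ of the value $y$ of $Z$. Changing $y$ to $y'$ multiplies $Y_1,\ldots,Y_K$ by $\exp((y'-y)/\sqrt K)$ and leaves the other $Y_i$ unchanged. It therefore changes each $\sqrt K\log\hg_j$ by at most $|y-y'|$. Assume by symmetry that $k(y)\le k(y')$, and apply \eqref{eq:rule} to the data belonging to $y'$, with $k=k(y')$ and $j=k(y)\ge K$. This shows
$$ |W(y)-W(y')|\le\kappa_n+|y-y'| . $$
Since $\kappa_n+\phi/2<2(\phi+z)$, the function $W$ cannot take both a value above $\phi+z$ and a value below $-\phi-z$ on the interval $|y|\le\phi/4$. By \eqref{eq:WZ} and $\kappa_n-\phi\to0$, the former requires $y>z-o(1)$ and the latter requires $y<-z+o(1)$. Hence, on $G$,
$$ P\{|W|>\phi+z\mid\cG\}\le1-\Phi(z)+o(1). $$
Replacing $\sqrt K$ with $\sqrt{nt_0}$ amounts to changing $z$ by $O_P(\phi\,\ell_n^{-1/2})=o_P(1)$. The assertion follows because $\Phi$ is continuous.
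\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
A fixed $F\in\cP$ belongs to $\cP_n$ eventually, so we may use the preceding proof and work on $G$. If $t_0=1$, then $\hat k_n=K=n-1$, and (i) and (ii) are immediate. Let $t_0<1$, and put $d_j:=\hg_j-\gamma M_j$.

For $K\le j\le\hat k_n$, two applications of \eqref{eq:rule} give $|\log(\hg_j/\hg_K)|\le2\kappa_nK^{-1/2}$. Since $\max_{j\ge K}|M_j-1|=O_P(n^{-1/2})$, we obtain $\max_{K\le j\le\hat k_n}|d_j|=O_P(\phi n^{-1/2})$. By \eqref{eq:repr},
$$ L(V_i)-L(V_{i+1})=d_i-d_{i-1}+d_{i-1}/i . $$
We sum over $K<i\le j$ and use $d_K=0$ and $L(t)-L(V_{K+1})=\log(1+H(t))$. This gives
$$ \max_{K\le j\le\hat k_n}|\log(1+H(V_{j+1}))|\le\big(1+\log(n/K)\big)\max_{K\le j\le\hat k_n}|d_j|=O_P(\phi n^{-1/2}). $$
As $U$ is nonincreasing, $L(V_{j+1})-\gamma E_j/j\le L(t)\le L(V_j)+\gamma E_j/j$ for $V_j\le t\le V_{j+1}$. Here $\max_{j>K}E_j/j=O_P(n^{-1}\log n)$. Therefore
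$$ \sup\big\{|\log(1+H(t))|:\ t\le V_{\hat k_n+1}\big\}=O_P(\phi n^{-1/2}). $$
Recall that $\max_j|V_{j+1}-j/n|=O_P(n^{-1/2})$ and $\hat k_n\ge K$. It follows that
$$ |\hat k_n/n-t_0|\le\delta_n+O_P(n^{-1/2})\qquad\text{whenever } \omega(\delta_n)\sqrt n/\phi\to\infty . $$
Constant sequences $\delta_n$ give (i). Under the condition of (ii) we take $\delta_n=(\frac14\log n)^{-1/p}$, for which $\omega(\delta_n)\ge n^{-1/4}$. Then \eqref{eq:WZ} shows that $W-Z=O_P(\phi\,\delta_n^{1/4})=o_P(1)$, which proves (ii).

For (iii), the index $k'=\lfloor(1-\eps)\hat k_n\rfloor$ satisfies $k'/n\to(1-\eps)t_0$ in probability. Thus $\hg_{k'}=\gamma M_{k'}$ with probability tending to 1, and Anscombe's central limit theorem for random indices applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:impossible}]
Let $h$ be a nonincreasing step function with finitely many steps. Then $F_h$ is piecewise Pareto with $\theta=h(0+)$, and we claim that
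\begin{equation}\label{eq:onesided}
 \limsup_{n\to\infty}P_h\big\{\sqrt{nt_0}\,(\tilde\theta_n-\theta)\ge x\big\}\le1-\Phi(x)\le\e^{-x^2/2},\qquad x>0 .
\end{equation}
Under (a) this is clear. Under (b) it follows from Anscombe's theorem, because $h\le\theta$ implies $\hg_k\le\gamma M_k$ for all $k$.

Put $s_r:=(1+2^{-r})/2$, $h_0:=0$ and $n_0:=1$. We construct numbers $\Delta_r>0$ and $n_r>n_{r-1}$ such that $h_r:=h_{r-1}+\Delta_r1_{(0,s_r)}$ and $\theta_r:=h_r(0+)$ satisfy
\begin{equation}\label{eq:induct}
 n_{r-1}\Delta_r\le2^{-r},\qquad P_{h_r}\big\{\sqrt{n_r}\,(\tilde\theta_{n_r}-\theta_r)\ge-r\big\}\le2^{-r},\qquad r\ge1 .
\end{equation}
Suppose that $h_{r-1}$ has been chosen, so that $t_0(F_{h_{r-1}})=s_{r-1}$. For a constant $a>0$, let
$$ \Delta:=a(ns_r)^{-1/2},\qquad h:=h_{r-1}+\Delta1_{(0,s_r)},\qquad \cE:=\big\{\tilde\theta_n\ge h(0+)-r/\sqrt n\big\}. $$
The distributions $F_h$ and $F_{h_{r-1}}$ agree below their common $(1-s_r)$-quantile. Above it both are Pareto, with indices in the ratio $\e^{-\Delta}$. Their likelihood ratio under $P_h$ thus has the same law as that in Lemma \ref{lem:LR} for the function $\Delta1_{(0,s_r)}$. So \eqref{eq:change} holds with $P_{h_{r-1}}$ in place of $P_0$. Let $q:=(s_{r-1}/s_r)^{1/2}>1$. Taking $x=r$ in \eqref{eq:change} and using \eqref{eq:onesided}, we find for $a>r$ that
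$$ \limsup_{n\to\infty}P_h(\cE)\le1-\Phi(r)+\exp\big(a^2/2+ra-(qa-r)^2/2\big). $$
The last term tends to 0 as $a\to\infty$, and $1-\Phi(r)<2^{-r}$. We obtain \eqref{eq:induct} by choosing first $a$ and then $n=n_r$ large enough.

Now let $h_\infty:=\lim_rh_r$ and $F:=F_{h_\infty}$. Since $h_\infty$ is constant on $(0,1/2]$, we have $F\in\cP$, and its parameter $\theta$ exceeds every $\theta_r$. The density of $F_{h_i}$ is at least $\e^{-\Delta_i}$ times that of $F_{h_{i-1}}$, so their total variation distance is at most $\Delta_i$. Hence $F_{h_r}$ converges in total variation, necessarily to its weak limit $F$. Samples of size $n_r$ from $F$ and from $F_{h_r}$ are at distance at most $n_r\sum_{i>r}\Delta_i\le2^{-r}$. Therefore
$$ P_F\big\{\sqrt{n_r}\,(\tilde\theta_{n_r}-\theta)\ge-r\big\}\le2^{1-r}. $$
This is the assertion, because $\log(\tilde\alpha_n/\alpha)=\theta-\tilde\theta_n$.
\end{proof}

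\begin{proof}[Proof of Theorem \ref{th:general}]
Part (ii) follows from Lemma \ref{lem:scales}, since $\e^{\phi^2/2}=\log n$. For (i) it suffices to consider arbitrary sequences $A=A_n\in\cA_n$ and $F=F_n\in\cF(A_n)$. Write $\lambda:=\lambda_n(A,z)$, $\mu:=(1+\phi^{-2})\lambda$ and $B:=B_n$.

\smallskip
\emph{Step 1: a bound for all weight vectors.} The grid in the definition of $\cW_n$ has $R=O(\phi^{3/4}\log\phi)$ points. A weight vector is determined by its block length and by the number of blocks at each grid point. So $|\cW_n|\le(B+1)^R\log_2n$, and
$$ y:=\log|\cW_n|+\phi^{3/4}\le\phi^2/2+O(\phi^{3/4}\log^2\phi). $$
By Bernstein's inequality for sub-gamma variables \cite[Section 2.4]{BLM13}, for each $w\in\cW_n$,
$$ P\Big\{\Big|\sum_iw_i(E_i-1)\Big|>\sqrt{2y}\,\|w\|+yw_1\Big\}\le2\e^{-y}. $$
Here $\sqrt{2y}\le\phi+o(\phi^{-1/5})$. The block length is at least $\e^\phi$, so that $w_1\le\e^{-\phi/2}\|w\|$ and $\|w\|\le\e^{-\phi/2}$. We take a union bound and use $|\log(1+x)|\le|x|+x^2$ for $|x|\le1/2$. With probability tending to 1,
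\begin{equation}\label{eq:allw}
 \Big|\log\sum_iw_iE_i\Big|\le(\phi+\phi^{-1/5})\|w\|\qquad\text{for all } w\in\cW_n .
\end{equation}

\smallskip
\emph{Step 2: a weight vector suited to $A$.} Let $f(x):=(\lambda-A(x/n))_+$ for $0<x<n$, and $f(x):=0$ for $x\ge n$. Then $f$ is nonincreasing, $f\le\lambda$ and $\int f^2=(\phi+z)^2$. Let $b$ be the power of 2 with $1/2<b\lambda^2\le1$; note that $b\ge\e^\phi$. We have
\begin{equation}\label{eq:riemann}
 b\sum_{r\ge1}f((r+1)b)^2\ge\int_{2b}^\infty f^2\ge(\phi+z)^2-2 .
\end{equation}
Let $m\ge1$ be the minimum of $B$ and the number of positive terms in this sum. Put $k:=mb$, which is less than $n$. For $(r-1)b<i\le rb$ and $1\le r\le m$, define
$$ a_i:=A((r+1)b/n)<\lambda,\qquad v_i:=\mu-a_i=f((r+1)b)+\phi^{-2}\lambda . $$
Then $\|v\|^2\ge(\phi+z)^2-2$. For $m<B$ this follows from \eqref{eq:riemann}, and for $m=B$ it follows from $\|v\|^2\ge Bb\phi^{-4}\lambda^2\ge\phi^3/2$.

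The numbers $v_i/\mu$ lie in $[\phi^{-2}/2,1]$. Round them down to the grid, call the resulting vector $\bar v$, and normalize it to have sum 1. This gives an element of $\cW_n$, which from now on we denote by $w$. Put $\sigma:=\|w\|$. Since $\|v/\mu-\bar v\|\le\phi^{-3/4}\|v/\mu\|$, the cosine of the angle between $v$ and $w$ is at least $1-\phi^{-3/2}$. Therefore
\begin{equation}\label{eq:bias}
 \sum_iw_ia_i=\mu-\sum_iw_iv_i\le\mu-\sigma\big(\phi+z-o(1)\big).
\end{equation}
We also record that
\begin{equation}\label{eq:sizes}
 \lambda B^{-1/2}\le k^{-1/2}\le\sigma\le b^{-1/2}\le2\lambda,\qquad \frac{w_1}\sigma\le\frac1{\|\bar v\|}\le\frac{2\mu}{\|v\|}=O(\lambda/\phi).
\end{equation}
In particular, $\lambda^2=o(\sigma)$.

By Chebyshev's inequality for the binomial distribution, $P\{V_{rb+1}>(r+1)b/n\}\le(r+1)/b$. The sum of these bounds over $r\le B$ tends to 0. So, with probability tending to 1,
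\begin{equation}\label{eq:AV}
 A(V_{i+1})\le a_i,\quad\text{and hence}\quad \e^{-a_i}\gamma E_i\le Y_i\le\e^{a_i}\gamma E_i,\qquad 1\le i\le k .
\end{equation}
We now work on the event on which \eqref{eq:allw} and \eqref{eq:AV} hold.

\smallskip
\emph{Step 3: reduction to one interval.} Let $Z_n:=\sigma^{-1}\sum_iw_i(E_i-1)$. It is asymptotically standard normal because $w_1/\sigma\to0$. By \eqref{eq:sizes},
$$ \log\sum_iw_i\e^{\pm a_i}E_i=\sigma Z_n\pm\sum_iw_ia_i+O_P(\lambda^2). $$
Together with \eqref{eq:bias} and \eqref{eq:AV}, this shows that, for some $\eps_n=o_P(1)$,
\begin{equation}\label{eq:Iw}
 I_w\subset\big[\theta-\mu+\sigma(Z_n+z-\eps_n),\ \theta+\mu+\sigma(Z_n-z+\eps_n)\big].
\end{equation}

Let $w'$ be $w$ or any later vector in the list. Its length is at most $k$, so by \eqref{eq:allw} and \eqref{eq:AV} the interval $I_{w'}$ meets $[\theta-\lambda,\theta+\lambda]$. The point of $I_{w'}$ nearest to any $x$ then lies between $\min(x,\theta-\lambda)$ and $\max(x,\theta+\lambda)$. Let $x^-$ and $x^+$ be the values of the recursion just before and just after $w$ is processed. We conclude that the final value can exceed $\theta+\mu$ only if both $x^-$ and $x^+$ do, and likewise for falling below $\theta-\mu$.

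Let $S_n$ be $(x^--\theta)/\lambda$ truncated to $[-1,1]$. Since $x^+\in I_w$, \eqref{eq:Iw} yields
\begin{equation}\label{eq:twosides}
 P\{|\log(\check\alpha_n/\alpha)|>\mu\}\le P\{S_n=1,\,Z_n\ge z-\eps_n\}+P\{S_n=-1,\,Z_n\le-z+\eps_n\}+o(1).
\end{equation}
By passing to subsequences we may assume that $(S_n,Z_n)$ converges weakly to some $(S,Z)$. If $S$ and $Z$ are independent, the portmanteau theorem bounds the upper limit of \eqref{eq:twosides} by
$$ \big(P\{S=1\}+P\{S=-1\}\big)(1-\Phi(z))\le1-\Phi(z), $$
and (i) follows.

\smallskip
\emph{Step 4: $S$ and $Z$ are independent.} Fix $\tau\in\R$ and put $u_i:=\tau w_i/\sigma$. Replace $E_i$ with $E_i^*:=\e^{u_i}E_i$ for $i\le k$, keep the other $E_i$, and mark all quantities computed from the new variables with a star. By \eqref{eq:sizes}, $\delta:=\max_i|\e^{u_i}-1|=O(\lambda/\phi)$. The variables $V_i$ and $Y_i$ with $i>k$ do not change, and
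$$ |\log(V_i^*/V_i)|\le\delta\log(V_{k+1}/V_i),\qquad i\le k+1 . $$
Since $A(V_{k+1})<\lambda$, condition \eqref{eq:envelope} gives $|L(s)-L(t)|\le2\gamma\lambda|\log(t/s)|$ for $s,t\le V_{k+1}$. Hence \eqref{eq:repr} implies
$$ |\hg_j^*-\hg_j|\le\gamma\delta\Big(M_j+2\lambda\big(M_j+2\log(V_{k+1}/V_{j+1})\big)\Big),\qquad j\le k . $$
Uniformly for $k/B\le j\le k$ we have $M_j=1+o_P(1)$, $\log(V_{k+1}/V_{j+1})=O_P(\log B)$ and $\hg_j\ge\gamma\e^{-\lambda}M_j$. Therefore
\begin{equation}\label{eq:stable}
 \max_{k/B\le j<n}|\log(\hg_j^*/\hg_j)|=O_P(\lambda/\phi).
\end{equation}
The indices $j>k$ are included because $j\hg_j-k\hg_k$ is nonnegative and does not change.

A vector $w'$ that precedes $w$ in the list has length at least $k$, and so its block length is at least $k/B$. Being nonincreasing, it makes $\hg_{w'}$ a convex combination of the $\hg_j$ with $j\ge k/B$. Thus the centers of all intervals that precede $I_w$ move by at most the amount in \eqref{eq:stable}. The point of $[c-r,c+r]$ nearest to $x$ is the median of $c-r$, $x$ and $c+r$, which is 1-Lipschitz in $(x,c)$ for the maximum norm. By induction along the list, $x^-$ moves by $O_P(\lambda/\phi)$. Hence $S_n^*-S_n\to0$ in probability, and $S_n^*\to S$ weakly.

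On the other hand, $\sum_iu_i^2=\tau^2$ and $\max_i|u_i|\to0$. The log-likelihood ratio of the law of the new variables with respect to that of the original ones is therefore
$$ \sum_{i=1}^k\big((1-\e^{-u_i})E_i-u_i\big)=\tau Z_n-\tau^2/2+o_P(1). $$
By Le Cam's third lemma \cite[Theorem 6.6]{vdV98}, $\E\psi(S_n^*)\to\E[\psi(S)\e^{\tau Z-\tau^2/2}]$ for every bounded continuous $\psi$. Comparing the two limits, we get $\E[\psi(S)\e^{\tau Z}]=\E\psi(S)\,\E\e^{\tau Z}$ for all such $\psi$ and all $\tau\in\R$. By the uniqueness of Laplace transforms, $S$ and $Z$ are independent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
For $\lambda\le C$,
$$ \int_0^1(\lambda-Ct^\rho)_+^2\,dt=\frac{2\rho^2}{(\rho+1)(2\rho+1)}\,C^{-1/\rho}\lambda^{2+1/\rho}. $$
So for large $n$ we have $\lambda_n(Ct^\rho,z)=r_n(\rho,z)\le\e^{-\phi}$ for all $\rho\in[\rho_1,\rho_2]$. Multiplying $r_n(\rho,z)$ by $1\pm\phi^{-2}$ has the same effect as changing $z$ by $O(1/\phi)$, uniformly in $\rho$. Hence Theorem \ref{th:general}(i) shows that $\check\alpha_n$ achieves at least $\Phi(z)$ in the limit. As $\rho$ runs through $[\rho_1,\rho_2]$, the number of scales visited is of the exact order $\log n$. By Theorem \ref{th:general}(ii), no estimator achieves more than $\Phi(z')$ in the limit, for any $z'>z$.
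\end{proof}

\end{document}
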